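# Fixed, Exactly Identifying Instruments Make Sign-Perturbed Sums Exponentially Inefficient for Some Stable ARX Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sign-Perturbed Sums (SPS) with instrumental variables builds exact confidence regions for ARX systems from as many instruments as there are parameters. We study how small these regions can be when the instruments are filtered inputs chosen without knowing the plant. The system runs in open loop, has $k$ poles of modulus at most $\rho<1$, and is driven by white Gaussian input and noise. For every fixed choice of filters there is a plant whose region is asymptotically larger in volume than with the ideal instruments by a factor of at least $(1-\rho^4)^{-ck^2}$, where $c>0$ is absolute. New explicit instruments attain the logarithm of this factor up to a multiplicative constant and an additive term $k\log2$. For clusters of resonant modes we find the exact constant in the limit of vanishing damping. If the filters are drawn at random, the minimax expected log-volume loss at fixed $\rho$ has order $k$ instead of $k^2$. For plants whose numerator is a pure delay, we also prove a finite-sample separation: fixed instruments need exponentially many data in the worst case, and random ones polynomially many.

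## I. Introduction

A confidence region for the parameters of a dynamical system should have the announced coverage, and it should be small. The Sign-Perturbed Sums (SPS) method [2] meets the first requirement exactly, at every sample size. With exogenous regressors, its regions are asymptotically comparable to the least squares ellipsoid [3].

Volpe, Csáji, Carè, Weyer and Campi [1] extended SPS to ARX systems by means of instrumental variables (IV). They proved exact confidence and strong consistency, and gave a tractable outer ellipsoid. As instruments they suggest delayed inputs, filtered inputs, or outputs simulated from an estimate or a rough guess of the parameter. They leave open the comparison with the version of SPS that perturbs the regressors. That version has since been shown to reach the least squares size asymptotically [4], and the IV construction has been extended to state-space models [5].

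Classical IV theory [6] shows that the best exogenous instrument is the noise-free regressor, which depends on the unknown plant. It also gives conditions under which the covariance between instruments and regressors is invertible. Recent finite-time bounds, such as those in [7], depend on the smallest singular value of such a matrix. For instruments simulated from a guess, the loss of accuracy can be read from the formula of De Cock and De Moor [8] for angles between AR models. We know of no earlier lower bound on the worst-case loss that covers all fixed choices of instruments.

This paper gives such a bound, for as many instruments as parameters, and determines its order. The loss is exponential in the number of poles, and randomizing the instruments removes the exponential growth. This distinguishes it from the hardness results of [9], [10], which concern quantities that no method can estimate quickly.

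Section II gives the setting, and Section III defines the loss of an instrument. Section IV treats fixed instruments and Section V randomized ones. Section VI contains a numerical example and Section VII concludes. All proofs are in the appendices.

## II. Problem setting

### A. Data generation

We observe $n$ samples of the stationary ARX system
$$
Y_t=\sum_{i=1}^k a_i^*Y_{t-i}+\sum_{i=1}^{\ell}b_i^*U_{t-i}+N_t=\varphi_t^{\mathrm T}\theta^*+N_t ,
$$
where $k\ge2$, $\ell\ge1$ and $d=k+\ell$. With $z$ denoting the delay operator, write
$$
A(z)=1-\sum_i a_i^*z^i=\prod_{j=1}^k(1-\lambda_jz),\qquad B(z)=\sum_i b_i^*z^{i-1}.
$$
The $\lambda_j$ are the poles. Let $\tilde\varphi_t$ be the regressor obtained with the noise set to zero, and put
$$R=\mathbb E[\varphi_t\varphi_t^{\mathrm T}],\qquad \tilde R=\mathbb E[\tilde\varphi_t\tilde\varphi_t^{\mathrm T}].$$
The user also has instruments $\psi_t\in\mathbb R^d$, with $H=\mathbb E[\psi_t\psi_t^{\mathrm T}]$ and $V=\mathbb E[\psi_t\varphi_t^{\mathrm T}]$.

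### B. Examples

The *ideal* instrument is $\tilde\varphi_t$. A *guess* instrument is the noise-free regressor of a stable plant chosen in advance. The delayed inputs $U_{t-1},\dots,U_{t-d}$ form a guess instrument with all poles at zero.

We call a plant *pure-delay* if $B(z)=z^{\ell-1}$. Our lower bounds use only these plants, so they do not rely on pole-zero cancellations.

### C. Basic assumptions

Except in Corollary 1, we assume the following.

- **A1.** $\{U_t\}$ and $\{N_t\}$ are independent sequences of i.i.d. standard Gaussian variables.
- **A2.** $\psi_t=\sum_{j\ge0}\Psi_jU_{t-1-j}$, where $\Psi_j\in\mathbb R^d$, $\sum_j\|\Psi_j\|^2<\infty$, and $H$ is invertible.

The instrument is *fixed* if $\{\Psi_j\}$ is deterministic. It is *randomized* if $\{\Psi_j\}$ is drawn independently of the input and the noise, in which case $H$ and $V$ are conditional on the draw. In both cases the design may depend on the class of plants, but not on $\theta^*$.

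For $0<\rho<1$, let $\mathcal P_\rho$ be the class of plants with all $|\lambda_j|\le\rho$ and $\tilde R$ invertible. The last condition is necessary for $V$ to be invertible, and every stable pure-delay plant satisfies it. We write
$$M=\frac{1+\rho}{1-\rho}.$$

## III. Sign-Perturbed Sums and the loss of an instrument

### A. Intuitive idea

The entries of $\tilde\varphi_t$ span a $d$-dimensional space of filtered inputs, which turns as the poles move. The instruments span another $d$-dimensional space, which stays still. The size of the SPS region is governed by the angles between the two.

If a fixed instrument is to work for every plant, a certain determinant must never vanish, so it must keep one sign. We show that this sign condition forces the determinant to be extremely small somewhere. A randomized instrument may let the determinant vanish, provided that any given plant is unlikely to be near a zero.

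### B. Formal definition of the loss

We recall the construction of [1]. Fix integers $m>q>0$ and put $p=1-q/m$. Let $\alpha_{0,t}=1$, and let $\alpha_{i,t}$, $1\le i<m$, be i.i.d. random signs. Define
$$
H_n=\frac1n\sum_{t=1}^n\psi_t\psi_t^{\mathrm T},\qquad
Q_i=\frac1n\sum_{t=1}^n\alpha_{i,t}\psi_t\varphi_t^{\mathrm T},\qquad V_n=Q_0,
$$
$$
S_i(\theta)=H_n^{-1/2}\frac1n\sum_{t=1}^n\alpha_{i,t}\psi_t(Y_t-\varphi_t^{\mathrm T}\theta).
$$
The region $\widehat\Theta_n$ consists of those $\theta$ for which at least $q$ of the $\|S_i(\theta)\|$ exceed $\|S_0(\theta)\|$, with ties broken by a random permutation. When $V_n$ is almost surely invertible, the region contains $\theta^*$ with probability exactly $p$ [1, Theorem 1]. The IV estimate $\hat\theta_n$ is the zero of $S_0$.

The outer ellipsoid $\mathcal E_n\supseteq\widehat\Theta_n$ is the set on which $\|S_0\|$ is at most the $q$th largest of the numbers
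$$\sup\{\|S_0(\theta)\|:\|S_0(\theta)\|\le\|S_i(\theta)\|\},\qquad 1\le i<m.$$

Let $1\ge c_1\ge\dots\ge c_d\ge0$ be the singular values of $H^{-1/2}V\tilde R^{-1/2}$. These are the canonical correlations between $\psi_t$ and $\tilde\varphi_t$. The *loss* of the instrument at the plant is
$$
\Lambda=-\sum_{j=1}^d\log c_j\in[0,\infty].
$$
The ideal instrument has zero loss. The following statement, an IV counterpart of the analysis in [3], explains the definition.

**Proposition 1.** *Let the instrument be fixed, $\theta^*\in\mathcal P_\rho$ and $\Lambda<\infty$. As $n\to\infty$, both $n^{d/2}\operatorname{vol}\widehat\Theta_n$ and $n^{d/2}\operatorname{vol}\mathcal E_n$ converge in distribution to*
$$e^{\Lambda}\,\omega_d\,(\det\tilde R)^{-1/2}X^{d/2}.$$
*Here $\omega_d$ is the volume of the unit ball, and $X$ is the $q$th largest of $m-1$ independent $\chi^2_d$ variables.*

The proof is in Appendix A. To match the volume obtained with the ideal instrument, one therefore needs asymptotically $e^{2\Lambda/d}$ times as many data.

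## IV. Theoretical results

### A. A lower bound for all fixed instruments

With $h=\operatorname{artanh}\rho$, define
$$
\gamma_k(\rho)=\max\left\{\frac{k(k+1)}{12}\log\Big(1+\tanh^3\!\big(\tfrac{2h}3\big)\tanh(2h)\Big),\ \ \frac{\lfloor k/2\rfloor^2}{2}\log\frac1{4(1-\rho^2)}\right\}.
$$

**Theorem 1.** *Assuming A1 and A2, for every fixed instrument there is a pure-delay plant in $\mathcal P_\rho$ with*
$$\Lambda\ge\gamma_k(\rho)\qquad\text{and}\qquad c_d\le e^{-\gamma_k(\rho)/k}.$$
*Moreover, $\gamma_k(\rho)\ge c\,k^2\log\frac1{1-\rho^4}$ for an absolute constant $c>0$.*

The proof is in Appendix B. It also shows that neither a different input nor a nonlinear instrument avoids the problem.

**Corollary 1.** *Let the noise be as in A1. Let $(U_t,\psi_t)$, with $\psi_t\in\mathbb R^d$, be any stationary square-integrable process that is independent of the noise and whose law does not depend on the plant. Assume $\mathbb EU_t^2\le1$ and $H$ invertible. Then there are a pure-delay plant with all $|\lambda_j|\le\rho$ and a vector $x\neq0$ such that*
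$$x^{\mathrm T}V^{\mathrm T}H^{-1}Vx\le M e^{-2\gamma_k(\rho)/k}\,x^{\mathrm T}Rx .$$

In the ergodic case, the two matrices in this inequality define the asymptotic IV and least squares ellipsoids. For fixed instruments, this addresses the size aspect of the comparison left open in [1]: for some plant, the first ellipsoid is exponentially longer than the second in some direction.

### B. Instruments that attain the order of the bound

The *folded delays* are the $d$ instruments
$$
U_{t-1},\dots,U_{t-\ell},\qquad U_{t-d},\qquad U_{t-d+j}+(-1)^jU_{t-d-j}\quad(1\le j<k).
$$
They require no knowledge of the plant or of $\rho$.

**Theorem 2.** *Assuming A1, at every plant in $\mathcal P_\rho$ the folded delays satisfy*
$$
e^{-\Lambda}=2^{-(k-1)/2}\prod_{i<j}|1-\lambda_i^2\lambda_j^2|\prod_i|1-\lambda_i^2|^{1/2}, \tag{1}
$$
*and hence*
$$\Lambda\le\frac{k^2}2\log\frac1{1-\rho^4}+k\log2 .$$
*In contrast, every guess instrument satisfying A2 has $\Lambda\ge\frac{k^2}2\operatorname{artanh}(\rho^2)$ at some plant in $\mathcal P_\rho$.*

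The proof is in Appendix C. Theorems 1 and 2 determine the minimax loss up to a constant factor and the term $k\log2$, uniformly in $k$, $\ell$ and $\rho$.

For $\rho\le0.9$ we have $\operatorname{artanh}(\rho^2)>-\log(1-\rho^4)$. For such $\rho$ and large $k$, the folded delays thus have a smaller worst-case loss than every guess. For small $\rho$, they reduce the coefficient of $k^2$ from order $\rho^2$ to the optimal order $\rho^4$.

### C. The exact constant for lightly damped modes

Let $k=2r$, $|w_0|<1$, $\operatorname{Im}w_0>0$ and $0<\delta<1$. Consider the disc
$$
\mathcal D=\{w(\zeta):|\zeta|\le\delta\},\qquad w(\zeta)=\frac{\zeta+w_0}{1+\bar w_0\zeta}.
$$
Put $\kappa=2\operatorname{Im}w_0/|1-w_0^2|$. When $2\delta/(1+\delta^2)<\kappa$, define
$$
J=\log\frac{1+\delta^2+\sqrt{(1+\delta^2)^2-4\delta^2/\kappa^2}}{2(1-\delta^2)} .
$$
Let $\mathcal C$ be the class of plants with invertible $\tilde R$ whose poles are $r$ points of $\mathcal D$ and their conjugates.

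**Theorem 3.** *Assuming A1, A2 and $2\delta/(1+\delta^2)<\kappa$, every fixed instrument has $\sup_{\mathcal C}\Lambda\ge r^2J$. If $\delta$ is fixed and $w_0\to e^{\mathrm i\omega}$ with $0<\omega<\pi$, then, uniformly in $r$,*
$$
\frac1{r^2}\,\inf_{\text{fixed }\psi}\ \sup_{\mathcal C}\Lambda\ \longrightarrow\ \log\frac1{1-\delta^2}.
$$
*The guess with $r$ poles at each of $w_0$ and $\bar w_0$ attains this limit.*

The proof is in Appendix C. In this limit the disc shrinks to a point, yet the loss persists. The guess recipe of [1] is then asymptotically the best fixed choice.

## V. Randomized instruments

### A. Construction and loss

The following step is run once, before the unchanged algorithm of [1]. It borrows the Gaussian sketch of randomized linear algebra [11].

| | Pseudocode: Random-Instruments |
|---|---|
| 1. | Set $L=\lfloor2kM\rfloor$. |
| 2. | Draw a $k\times L$ matrix $\Gamma$ of i.i.d. standard Gaussians. |
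| 3. | Form $\psi_t$ from $U_{t-1},\dots,U_{t-\ell}$ and $\Gamma\,[U_{t-\ell-1},\dots,U_{t-\ell-L}]^{\mathrm T}$. |

These instruments are independent of the noise, so the exact confidence result of [1] applies to them.

**Theorem 4.** *Assuming A1, at every plant in $\mathcal P_\rho$ these instruments satisfy*
$$
\mathbb E\Lambda\le\frac k2\log(40M),\qquad
\mathbb P\Big(c_d\ge\frac{\eta^2}{10k\sqrt M}\Big)\ge1-2\eta\quad(0<\eta<1).
$$
*Conversely, every randomized instrument satisfying A2 has $\mathbb E\Lambda\ge k\rho^2/8$ at some plant in $\mathcal P_\rho$.*

The proof is in Appendix D. The geometric mean of the factor $e^{2\Lambda/d}$ is now at most $40M$, whatever the model order.

### B. Finite samples

We measure errors by $\|\theta-\theta^*\|_R^2=(\theta-\theta^*)^{\mathrm T}R(\theta-\theta^*)$, the excess mean-square prediction error of $\theta$.

**Theorem 5.** *Assume A1 and A2, and let $0<\eta<1$.*

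*(a) For every fixed instrument there is a pure-delay plant in $\mathcal P_\rho$ with the following property. Let $n\le e^{2\gamma_k(\rho)/k}$, and let $V_n$ be almost surely invertible, as [1] requires. Then, with probability at least $p(1-\eta)$, the region $\widehat\Theta_n$ contains a point with*
$$\|\theta-\theta^*\|_R^2\ge \frac{c'\eta^5}{dM},$$
*where $c'>0$ is an absolute constant.*

*(b) There is $C=C(p,\eta)$ such that, for the random instruments, every pure-delay plant in $\mathcal P_\rho$ and every $n\ge Cd^4M^2$, with probability at least $1-\eta$,*
$$\widehat\Theta_n\subseteq\mathcal E_n\subseteq\{\theta:\|\theta-\theta^*\|_R^2\le Cd^3M/n\}.$$

The proof is in Appendix E. The strong consistency proved in [1] may thus take exponentially long to deliver even an accuracy of order $1/d$.

## VI. Numerical example

Take $\ell=1$ and all poles at $\rho=0.7$. The table gives the factor $e^{2\Lambda/d}$, evaluated from the exact formulas (1) and (9).

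| $k$ | Delayed inputs | Folded delays | Random (bound on geometric mean) |
|---|---|---|---|
| 10 | $4.6\times10^2$ | $31$ | $227$ |
| 20 | $3.7\times10^5$ | $5.1\times10^2$ | $227$ |
| 40 | $2.6\times10^{11}$ | $1.3\times10^5$ | $227$ |

The constant in Theorem 1 is small for moderate $\rho$. At $\rho=0.7$ and $k=40$, it certifies a worst-case factor of only about $2.3$. At $\rho=0.99$ and $k=20$, it certifies a factor above $10^5$ for every fixed instrument.

## VII. Concluding remarks

With fixed instruments, the IV version of SPS has a worst-case data requirement that is exponential in the number of poles. Folded delays achieve the best order of the exponent, and randomization removes the exponential growth.

The lower bound concerns exactly $d$ instruments designed without data from the plant. It does not cover instruments fitted to a pilot record. Nor does it hold with sufficiently many extra instruments: by Lemma 5 below, the first $\ell+L$ delayed inputs have all $d$ canonical correlations at least $1/\sqrt2$. We have not determined the exact minimax constant for $\mathcal P_\rho$, or the best powers of $d$ in Theorem 5.

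## Appendix A. Proof of Proposition 1: Asymptotic volume

The regions and the $c_j$ are unchanged if $\psi_t$ is multiplied by an invertible matrix. **In all appendices we therefore take $H=I$.**

Put
$$y=H_n^{-1/2}V_n(\theta-\hat\theta_n),\qquad E_i=H_n^{-1/2}Q_iV_n^{-1}H_n^{1/2}.$$
Then
$$
S_0(\theta)=-y,\qquad S_i(\theta)=s_i-E_iy,\qquad s_i=S_i(\theta^*)-E_iS_0(\theta^*). \tag{2}
$$
Let $s$ be the $q$th largest of the $\|s_i\|$, $i\ge1$. If $\|E_i\|\le\varepsilon<1$ for all $i\ge1$, the triangle inequality gives
$$
\{\|y\|<s/(1+\varepsilon)\}\subseteq\widehat\Theta_n\subseteq\mathcal E_n\subseteq\{\|y\|\le s/(1-\varepsilon)\}.
$$
By the ergodic theorem, $H_n\to I$, $V_n\to V$ and $E_i\to0$ for $i\ge1$. By the central limit theorem for stationary ergodic martingale differences, the vectors $\sqrt nS_i(\theta^*)$, $0\le i<m$, converge jointly to independent standard Gaussian vectors. Hence $ns^2$ converges in distribution to $X$. The claim follows because $|\det V|=e^{-\Lambda}(\det\tilde R)^{1/2}$. □

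## Appendix B. Proof of Theorem 1: Lower bound

We first reduce the problem to a $k\times k$ determinant and then establish five lemmas.

Identify $f(z)=\sum_jf_jz^j$ with its coefficient sequence, and put $\langle f,f'\rangle=\sum_jf_jf_j'$. For a real stable $A$, let $K_A=\{P/A:\deg P<k\}$, with $P$ real. Every $x^{\mathrm T}\tilde\varphi_t$ equals $f(z)U_{t-1}$ for some $f$ in
$$
\{P/A:\deg P<d\}=\operatorname{span}(1,\dots,z^{\ell-1})\oplus z^\ell K_A , \tag{3}
$$
where the sum is orthogonal. When $\tilde R$ is invertible, all such $f$ occur. Since $Vx=\sum_jf_j\Psi_j=:\Psi f$, the $c_j$ are the singular values of $\Psi$ restricted to the space (3).

For a pure-delay plant we have, more precisely,
$$
x^{\mathrm T}\varphi_t=\big(P(z)+z^\ell f(z)\big)U_{t-1}+f(z)N_{t-1}, \tag{4}
$$
and $x\mapsto(P,f)$ is a bijection onto the pairs with $\deg P<\ell$ and $f\in K_A$.

Choose a $k\times d$ matrix $\Pi$ with orthonormal rows that annihilates $\Psi_0,\dots,\Psi_{\ell-1}$. Set $G_j=\Pi\Psi_{j+\ell}$ and $Gf=\sum_jf_jG_j$. Let $v(A)$ be the absolute determinant of $G$ on $K_A$, in an orthonormal basis.

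Under A1 and A2, the map $\Psi$ is a contraction and $GG^{\mathrm T}=I$. If the rows of $\Pi$ are completed to an orthonormal basis of $\mathbb R^d$, then $\Psi$ becomes block triangular on (3), with $G|_{K_A}$ as a diagonal block. Therefore
$$
e^{-\Lambda}\le v(A)\le1,\qquad c_d\le\sigma_{\min}(G|_{K_A})\le v(A)^{1/k}. \tag{5}
$$
If the instruments consist of $U_{t-1},\dots,U_{t-\ell}$ and $k$ filters of earlier inputs, the matrix is block diagonal with an identity block. Then $e^{-\Lambda}=v(A)$ and $c_d=\sigma_{\min}(G|_{K_A})$.

In Lemmas 1–4, $\{G_j\}$ is *any* bounded sequence in $\mathbb R^k$. Define
$$
g(x)=\sum_jG_jx^j,\qquad F(\lambda_1,\dots,\lambda_k)=\det\big[G(1/A),\dots,G(z^{k-1}/A)\big].
$$
Both are holomorphic for arguments in the open unit disc, and $F$ is real when $A$ is real.

**Lemma 1.** *We have*
$$\det[g(\lambda_1),\dots,g(\lambda_k)]=F\prod_{i<j}(\lambda_j-\lambda_i).$$
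*If $A$ and $A'$ are real and stable, with poles $\lambda_i$ and $\mu_j$, then*
$$
\det\big[\langle z^i/A,z^j/A'\rangle\big]_{0\le i,j<k}=\prod_{i,j}(1-\lambda_i\mu_j)^{-1},
\qquad v(A)=|F|\prod_{i,j}|1-\lambda_i\lambda_j|^{1/2}.
$$

*Proof.* By continuity we may take the poles distinct. The change of basis from the functions $z^i/A$ to the functions $1/(1-\lambda_jz)$ has determinant $\prod_{i<j}(\lambda_j-\lambda_i)$, as one sees by comparing the first $k$ coefficients. This gives the first identity. The second follows from the same change of basis and Cauchy's formula for $\det[1/(1-\lambda_i\mu_j)]$. With $A'=A$, the second identity is the Gram determinant of the basis $z^i/A$, which gives the third. □

The next lemma is the main step. It averages the three-term Plücker relation over a tetrahedron of pole multiplicities. In this form the relation is known as the octahedron recurrence [12].

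**Lemma 2.** *Let $-1<x_1<x_2<x_3<x_4<1$ and $t_{ij}=(x_j-x_i)/(1-x_ix_j)$. Let $v_-$ and $v_+$ be the minimum and maximum of $v(A)$ over all $A$ with poles in $[x_1,x_4]$. Then*
$$v_-\le v_+\,(1+t_{12}t_{23}t_{34}t_{14})^{-k(k+1)/12}.$$

*Proof.* We may assume $v_->0$. Then $F$ has constant sign on $[x_1,x_4]^k$.

For a list $w$ of $k-2$ poles in this interval, let $F_{ij}$ and $v_{ij}(w)$ be the values of $F$ and $v$ at the poles $(w,x_i,x_j)$. The determinants
$$D_{ij}=\det[g(w_1),\dots,g(w_{k-2}),g(x_i),g(x_j)]$$
satisfy the Plücker relation
$$D_{13}D_{24}=D_{12}D_{34}+D_{14}D_{23}.$$
Apply Lemma 1 and cancel the factors common to the three terms. The same relation then holds for the numbers $(x_j-x_i)F_{ij}$, first for generic $w$ and then, by continuity, for all $w$. Since the $F_{ij}$ have one sign, the formula for $v$ turns this into
$$
t_{13}t_{24}\,v_{13}v_{24}=t_{12}t_{34}\,v_{12}v_{34}+t_{14}t_{23}\,v_{14}v_{23}, \tag{6}
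$$
in which all terms are positive.

Let $w$ range over the $\binom{k+1}3$ multisets of size $k-2$ drawn from $x_1,\dots,x_4$, and let $\bar v_{ij}$ be the geometric mean of $v_{ij}(w)$. The geometric mean is superadditive, so (6) gives
$$
t_{13}t_{24}\,\bar v_{13}\bar v_{24}\ge t_{12}t_{34}\,\bar v_{12}\bar v_{34}+t_{14}t_{23}\,\bar v_{14}\bar v_{23}. \tag{7}
$$

Fix one of the three pairings $\{i,j\},\{i',j'\}$, and consider the product $\prod_wv_{ij}(w)v_{i'j'}(w)$. The value of $v$ at a multiset of size $k$ with support $T\subseteq\{1,2,3,4\}$ occurs in this product with exponent
$$\mathbf 1[\{i,j\}\subseteq T]+\mathbf 1[\{i',j'\}\subseteq T].$$
For $|T|=1,3,4$ the exponent is $0,1,2$ respectively, whatever the pairing. These values therefore cancel from (7). In each product there remain the $2(k-1)$ values whose support is exactly $\{i,j\}$ or $\{i',j'\}$. With
$$\epsilon=\frac{2(k-1)}{\binom{k+1}3}=\frac{12}{k(k+1)},$$
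we obtain
$$t_{13}t_{24}\,v_+^\epsilon\ge(t_{12}t_{34}+t_{14}t_{23})\,v_-^\epsilon .$$

The lemma now follows from the four-variable case of Schur's Pfaffian identity,
$$t_{12}t_{34}+t_{14}t_{23}=t_{13}t_{24}(1+t_{12}t_{23}t_{34}t_{14}).$$
To verify it, put $(a,b,c)=(t_{12},t_{23},t_{34})$. The addition formula for $\tanh$ gives
$$
t_{13}=\frac{a+b}{1+ab},\qquad t_{24}=\frac{b+c}{1+bc},\qquad t_{14}=\frac{a+b+c+abc}{1+ab+bc+ca}.
$$
Both sides of the identity then equal $(a+b)(b+c)(1+ac)/(1+ab+bc+ca)$. □

The computation in the next lemma is a real analogue of the Plücker formulas for holomorphic curves [13].

**Lemma 3.** *Use the notation of Section IV-C, with $2\delta/(1+\delta^2)<\kappa$. Write $v(w)$ for the value of $v$ at $A=(1-wz)^r(1-\bar wz)^r$. Then*
$$\min_{w\in\mathcal D}v(w)\le e^{-r^2J}v(w_0).$$

*Proof.* Put $\phi(w)=\operatorname{Im}w/(1-|w|^2)$. Direct substitution gives
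$$
\frac{\phi(w(\zeta))}{\phi(w_0)}=\frac{1+|\zeta|^2+\operatorname{Im}\big((1-\bar w_0^2)\zeta\big)/\operatorname{Im}w_0}{1-|\zeta|^2}.
$$
The last term of the numerator has modulus at most $2|\zeta|/\kappa$, so $\phi>0$ on $\mathcal D$. For $a>b\ge0$, the mean of $\log(a+b\sin\vartheta)$ over a period is $\log\big((a+\sqrt{a^2-b^2})/2\big)$. Hence the mean of $\log\phi(w(\zeta))$ on $|\zeta|=\delta$ is $\log\phi(w_0)+J$.

We may assume $v>0$ on $\mathcal D$. Let
$$D(w)=\det\big[g(w),\dots,g^{(r-1)}(w),\,g(\bar w),\dots,g^{(r-1)}(\bar w)\big].$$
Letting the poles merge in Lemma 1 gives $|D|=C_r|F|\,|w-\bar w|^{r^2}$, with $C_r>0$. Lemma 1 also gives $v=|F|\,|1-w^2|^{r^2}(1-|w|^2)^{r^2}$. Thus $D\neq0$ on $\mathcal D$, and
$$
\log v+r^2\log\phi=\log|D|+r^2\log|1-w^2|+\text{const}. \tag{8}
$$

We claim that $\log|D|$ is superharmonic. Let $[x,y]$ be the determinant obtained from $D$ by placing $x$ and $y$ in columns $r$ and $2r$. Put $a=g^{(r-1)}(w)$ and $b=g^{(r)}(w)$. Since $G$ is real, $g(\bar w)=\overline{g(w)}$. The Wirtinger derivatives are therefore
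$$D=[a,\bar a],\quad\partial D=[b,\bar a],\quad\bar\partial D=[a,\bar b],\quad\partial\bar\partial D=[b,\bar b].$$
The Plücker relation gives
$$D\,\partial\bar\partial D-\partial D\,\bar\partial D=[a,b][\bar a,\bar b].$$
Exchanging $r-1$ pairs of columns shows that $\overline{[x,y]}=(-1)^{r-1}[\bar x,\bar y]$. In particular $\bar D=(-1)^rD$, so $D$ has constant phase. It follows that
$$\partial\bar\partial\log|D|=-\frac{|[a,b]|^2}{|D|^2}\le0 .$$

The function $\log|1-w^2|$ is harmonic, so the left side of (8) is superharmonic in $w$, and hence in $\zeta$. Its mean on $|\zeta|=\delta$ is at most its value at $\zeta=0$. The mean of $\log v$ on this circle is thus at most $\log v(w_0)-r^2J$. □

**Lemma 4.** *Over all real $A$ with poles of modulus at most $\rho$,*
$$\min v\le e^{-\gamma_k(\rho)}\max v.$$

*Proof.* Lemma 2, with the points $\pm\tanh h$ and $\pm\tanh(h/3)$, gives the first term of $\gamma_k$.

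For the second term, let $k$ first be even. Apply Lemma 3 with $w_0=\mathrm i\tanh(h/2)$, so that $\kappa=\rho$, and with $\delta<\tanh(h/2)$. The disc $\mathcal D$ lies in $\{|w|\le\rho\}$. As $\delta\uparrow\tanh(h/2)$,
$$J\to\log\frac{\cosh h}2=\frac12\log\frac1{4(1-\rho^2)} .$$

If $k$ is odd, put one pole at zero. Then $K_A=\mathbb R\oplus zK_{A'}$, where $K_{A'}$ is the $(k-1)$-dimensional space belonging to the other poles. Take $\Pi'$ with $k-1$ orthonormal rows annihilating $G_0$, and put $G'_j=\Pi'G_{j+1}$. Block triangularity gives $v(A)=\|G_0\|\,v'(A')$, where $v'$ is defined by $G'$. The even case applies to $v'$. □

**Lemma 5.** *Let all $|\lambda_j|\le\rho$. Every orthonormal basis $e_1,\dots,e_k$ of $K_A$ satisfies $\sum_j|e_j(z)|^2\le kM$ on $|z|=1$. Every unit $f\in K_A$ satisfies $\sum_{j\ge L}f_j^2\le1/2$, where $L=\lfloor2kM\rfloor$.*

*Proof.* The first sum does not depend on the orthonormal basis, even if complex bases are allowed. For the Takenaka–Malmquist basis [14] it equals
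$$W(z)=\sum_j\frac{1-|\lambda_j|^2}{|1-\lambda_jz|^2}\le kM .$$

On the unit circle, $\beta(z)=z^kA(1/z)/A(z)$ has modulus one and satisfies $z\beta'/\beta=W$. For $f=P/A$, the function $\tilde f=z^{k-1}P(1/z)/A$ belongs to $K_A$ and equals $\beta\bar z\bar f$ on the circle. Writing $z=e^{\mathrm i\omega}$ and using normalized integrals,
$$
0\le\sum_jj\tilde f_j^2=\int\overline{\tilde f}\,(-\mathrm i\,\partial_\omega\tilde f)=\int(W-1)|f|^2-\sum_jjf_j^2 .
$$
Thus $\sum_j(j+1)f_j^2\le kM$. The claim follows since $L+1>2kM$. □

### Proof of Theorem 1

By (5), $\max v\le1$, so Lemma 4 provides an $A$ with $v(A)\le e^{-\gamma_k(\rho)}$. Applying (5) to the pure-delay plant with this denominator gives both inequalities.

For the last assertion, use $k(k+1)\ge k^2$ and $\lfloor k/2\rfloor^2\ge k^2/9$. These bound $\gamma_k(\rho)/k^2$ below by a positive continuous function of $\rho\in(0,1)$. The ratio of this function to $-\log(1-\rho^4)$ tends to $4/81$ as $\rho\to0$ and to $1/18$ as $\rho\to1$. The ratio therefore has a positive infimum. □

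### Proof of Corollary 1

Put $\Psi_j=\mathbb E[\psi_tU_{t-1-j}]$. By Bessel's inequality this sequence is bounded, and $\|\Psi f\|^2\le\int|f|^2d\nu$ for $f$ in (3). Here $\nu$ is the spectral measure of the input, whose mass is at most one.

If $\Psi_0,\dots,\Psi_{\ell-1}$ are linearly dependent, then $V$ is singular and the claim holds. Otherwise they span $\ker\Pi$.

Lemma 5 gives $\sum_j\|Ge_j\|^2\le kM$, so $v\le M^{k/2}$ by the inequality of arithmetic and geometric means. By Lemma 4, there are an $A$ and a unit $f\in K_A$ with
$$\|Gf\|\le\sqrt M\,e^{-\gamma_k(\rho)/k}.$$
Choose $P$ with $\deg P<\ell$ so that $\Psi(P+z^\ell f)$ has no component in $\ker\Pi$. The corresponding $x$ in (4) satisfies $\|Vx\|=\|Gf\|$ and $x^{\mathrm T}Rx\ge\|f\|^2=1$. □

## Appendix C. Proofs of Theorems 2 and 3: Matching constructions

### Proof of Theorem 2

For the normalized folded delays, the entries of $g(x)$ are $x^{k-1}$ and
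$$2^{-1/2}x^{k-1}\big(x^{-j}+(-x)^j\big),\qquad 1\le j<k.$$
The numbers $1/x$ and $-x$ have product $-1$ and sum $u(x)=1/x-x$. Hence $x^{-j}+(-x)^j$ is a monic polynomial of degree $j$ in $u(x)$. For distinct nonzero poles, it follows that
$$
\det[g(\lambda_1),\dots,g(\lambda_k)]=2^{-(k-1)/2}\prod_i\lambda_i^{k-1}\prod_{i<j}\big(u(\lambda_j)-u(\lambda_i)\big).
$$
Since $u(y)-u(x)=(x-y)(1+xy)/(xy)$, Lemma 1 and continuity give
$$|F|=2^{-(k-1)/2}\prod_{i<j}|1+\lambda_i\lambda_j|$$
for all poles. The formula for $v$ now yields (1). The upper bound on $\Lambda$ follows from $|1-\lambda_i^2\lambda_j^2|\ge1-\rho^4$ and $|1-\lambda_i^2|\ge(1-\rho^4)/2$.

A guess instrument with poles $\mu_j$ spans the space (3) of the guessed plant. By Lemma 1,
$$
e^{-2\Lambda}=\prod_{i,j}\frac{(1-\lambda_i\lambda_j)(1-\mu_i\mu_j)}{(1-\lambda_i\mu_j)^2},
\qquad\text{that is,}\qquad
\Lambda=\sum_{s\ge1}\frac1{2s}\Big(\sum_j\lambda_j^s-\sum_j\mu_j^s\Big)^2. \tag{9}
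$$
This is the formula of [8]. Average it over the two plants with all poles at $\rho$ and all poles at $-\rho$, and keep only odd $s$. The average is at least
$$\frac{k^2}2\sum_{s\text{ odd}}\frac{\rho^{2s}}s=\frac{k^2}2\operatorname{artanh}(\rho^2).\qquad\square$$

### Proof of Theorem 3

The lower bound follows from Lemma 3 and (5). As $w_0\to e^{\mathrm i\omega}$, we have $\kappa\to1$ and hence $J\to-\log(1-\delta^2)$.

For the guess, (9) is convex in the power sums of the poles. The power sums of a plant in $\mathcal C$ are an average of those of $r$ plants, each of which has a single pair $w,\bar w$ of multiplicity $r$. The worst case therefore has this form. For $w=w(\zeta)$, (9) gives
$$
\frac\Lambda{r^2}=\log\frac1{1-|\zeta|^2}+\log\frac{|1-ww_0|^2}{|1-w^2|\,|1-w_0^2|}.
$$
The disc shrinks to the point $e^{\mathrm i\omega}\ne\pm1$, so the last term tends to zero uniformly on $\mathcal D$. Neither this expression nor $J$ depends on $r$. □

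## Appendix D. Proof of Theorem 4: Randomized instruments

Let $T$ be the $L\times k$ matrix of the first $L$ coefficients of an orthonormal basis of $K_A$. By Lemma 5, its polar decomposition $T=O\Sigma$ has $\Sigma^2\succeq I/2$. The matrix of $G$ on $K_A$ is
$$(\Gamma\Gamma^{\mathrm T})^{-1/2}Z\Sigma,$$
where $Z=\Gamma O$ is a standard Gaussian $k\times k$ matrix.

The inequalities of Hadamard and Jensen give $\mathbb E\log\det\Gamma\Gamma^{\mathrm T}\le k\log L$. The variable $(\det Z)^2$ is distributed as a product of independent $\chi_1^2,\dots,\chi_k^2$ variables. By concavity of the logarithm,
$$\mathbb E\log\chi_j^2\ge\log j+\mathbb E\log\chi^2_1\ge\log j-1.28.$$
Using $k!\ge(k/e)^k$ and $L\le2kM$, we obtain
$$2\,\mathbb E\Lambda\le k\log L-\log k!+1.28k+k\log2\le k\log(40M).$$

Next, $c_d\ge\sigma_{\min}(Z)/(\sqrt2\|\Gamma\|)$. We use two known bounds:
$$\mathbb P(\|Z^{-1}\|\ge x)\le2.35\sqrt k/x\quad\text{[15]},\qquad \mathbb E\|\Gamma\|\le\sqrt k+\sqrt L\le 2\sqrt L\quad\text{[11]}.$$
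With probability at least $1-2\eta$, both $\sigma_{\min}(Z)\ge\eta/(2.35\sqrt k)$ and $\|\Gamma\|\le2\sqrt L/\eta$ hold. On this event $c_d\ge\eta^2/(9.4k\sqrt M)$.

For the converse, fix a realization of any instrument. Then $P_G=G^{\mathrm T}G$ is an orthogonal projection of rank $k$. Let $P_\pm$ be the projections onto $K_A$ for $A=(1\mp\rho z)^k$, and let $\Lambda_\pm$ be the losses at the corresponding pure-delay plants. By (5) and $-\log x\ge(1-x^2)/2$,
$$\Lambda_\pm\ge\tfrac12\big(k-\operatorname{tr}P_GP_\pm\big)=\tfrac14\|P_G-P_\pm\|_F^2 .$$
Hence $\Lambda_++\Lambda_-\ge\|P_+-P_-\|_F^2/8$.

The contraction $\mathcal Bf=(f-f(0))/z$ leaves $K_A$ invariant, and its eigenvalues there are the poles. Since $P_+-P_-$ has rank at most $2k$,
$$2k\rho=\operatorname{tr}\big(\mathcal B(P_+-P_-)\big)\le\sqrt{2k}\,\|P_+-P_-\|_F .$$
Thus $\Lambda_++\Lambda_-\ge k\rho^2/4$ for every realization. Taking expectations completes the proof. □

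## Appendix E. Proof of Theorem 5: Finite samples

By (4), a linear change of parameters makes the entries of $\varphi_t$ equal to
$$U_{t-1},\dots,U_{t-\ell},\qquad e_j(z)(U_{t-\ell-1}+N_{t-1})\quad(1\le j\le k).$$
This change preserves $\|\theta-\theta^*\|_R$. In the new coordinates, $\tilde R=I$, $I\preceq R\preceq2I$, and the singular values of $V$ are the $c_j$. By Lemma 5, the spectral densities of the entries of $\varphi_t$ sum to at most $2dM$, in the normalization where unit white noise has density one.

**Lemma 6.** *Let the scalar process $a_t$ and the vector process $b_t$ be jointly stationary, centered and Gaussian, with $\mathbb Ea_t^2=1$. If the spectral densities of the entries of $b_t$ sum to at most $2dM$, then*
$$\mathbb E\Big\|\frac1n\sum_{t=1}^na_tb_t-\mathbb E[a_1b_1]\Big\|^2\le\frac{4dM}n .$$

*Proof.* For a standard Gaussian vector $\xi$, we have $\operatorname{Var}(\xi^{\mathrm T}C\xi)\le2\|C\|_F^2$. Hence
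$$\operatorname{Var}\sum_ta_tb_{t,j}\le2\operatorname{tr}(C_aC_j),$$
where $C_a$ and $C_j$ are the covariance matrices of $(a_t)_{t\le n}$ and $(b_{t,j})_{t\le n}$. Now sum over $j$, using $\operatorname{tr}C_a=n$ and $\sum_jC_j\preceq2dM\,I$. □

### Proof of part (a)

Take the plant of Theorem 1 and a unit vector $u$ with $\|u^{\mathrm T}V\|=c_d$. Since $nc_d^2\le1$, Lemma 6 gives
$$n\,\mathbb E\|u^{\mathrm T}V_n\|^2\le1+4dM\le5dM .$$
The IV equations give
$$\sqrt n\,u^{\mathrm T}V_n(\hat\theta_n-\theta^*)=n^{-1/2}\sum_tu^{\mathrm T}\psi_tN_t=:\Xi .$$

We can write $\Xi=(u^{\mathrm T}H_nu)^{1/2}\xi$, with $\xi$ standard Gaussian and independent of the input. The variable $u^{\mathrm T}H_nu$ is distributed as a convex combination of squared standard Gaussians. Jensen's inequality for $x\mapsto x^{-1/4}$ therefore gives
$$\mathbb E|\Xi|^{-1/2}\le\big(\mathbb E|\xi|^{-1/2}\big)^2<3.$$
By Markov's inequality, with probability at least $1-\eta$, both $|\Xi|\ge(\eta/6)^2$ and $n\|u^{\mathrm T}V_n\|^2\le10dM/\eta$ hold. On this event,
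$$\|\hat\theta_n-\theta^*\|_R^2\ge\frac{\eta^5}{12960\,dM}.$$

Finally, $S_0(\hat\theta_n)=0$. Even if all the sums are tied at $\hat\theta_n$, the random permutation includes this point with probability $p$. Hence $\hat\theta_n\in\widehat\Theta_n$ with conditional probability at least $p$, given the data. □

### Proof of part (b)

All constants below depend only on $p$ and $\eta$. By Theorem 4, $c_d^{-2}\le C_1d^2M$ with probability at least $1-\eta/2$. Condition on such a $\Gamma$.

The spectral densities of the normalized instruments sum to at most $\ell+L\le2dM$. Applying Lemma 6 to each row gives
$$\mathbb E\|H_n-I\|_F^2\le\frac{4d^2M}n,\qquad\mathbb E\|V_n-V\|_F^2\le\frac{4d^2M}n .$$
Put $u_i=\frac1n\sum_t\alpha_{i,t}\psi_tN_t$, so that $\mathbb E\|u_i\|^2=d/n$. For $i\ge1$, the random signs remove all cross terms, and
$$\mathbb E\|Q_i\|_F^2=\frac1n\,\mathbb E\big[\|\psi_1\|^2\|\varphi_1\|^2\big]\le\frac{6d^2}n.$$

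Call $i\ge1$ *good* if $\|Q_i\|\le c_d/8$ and $\|u_i\|\le C_2\sqrt{d/n}$. By Markov's inequality, the probability that at least $q$ indices are not good is at most $\mathbb P(1\text{ is not good})/(1-p)$.

For large enough $C_2$ and $C_3$, and $n\ge C_3d^2M/c_d^2$, the following therefore holds with probability at least $1-\eta/2$. Fewer than $q$ indices are not good, and
$$\|H_n-I\|\le\tfrac12,\qquad\|V_n-V\|\le c_d/2,\qquad\|u_0\|\le C_2\sqrt{d/n}.$$

On this event, each good index satisfies $\|E_i\|\le1/2$ and, by (2), $\|s_i\|\le\frac32C_2\sqrt{2d/n}$. For such an index, $\|S_0(\theta)\|\le\|S_i(\theta)\|$ implies $\|y\|\le2\|s_i\|$. Since fewer than $q$ indices are not good, every $\theta\in\mathcal E_n$ has $\|y\|\le3C_2\sqrt{2d/n}$.

From $\theta-\theta^*=V_n^{-1}H_n^{1/2}\big(y+S_0(\theta^*)\big)$ and $R\preceq2I$, we conclude that
$$\|\theta-\theta^*\|_R^2\le\frac{384\,C_2^2\,d}{n\,c_d^2}.$$
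Substituting $c_d^{-2}\le C_1d^2M$, here and in the condition on $n$, proves the claim. □

## References

[1] V. Volpe, B. Cs. Csáji, A. Carè, E. Weyer and M. C. Campi. Sign-Perturbed Sums (SPS) with instrumental variables for the identification of ARX systems. *IEEE Conference on Decision and Control*, 2015. Extended version: arXiv:1509.04774.

[2] B. Cs. Csáji, M. C. Campi and E. Weyer. Sign-Perturbed Sums: a new system identification approach for constructing exact non-asymptotic confidence regions in linear regression models. *IEEE Transactions on Signal Processing*, 63, 2015.

[3] E. Weyer, M. C. Campi and B. Cs. Csáji. Asymptotic properties of SPS confidence regions. *Automatica*, 82, 2017.

[4] A. Carè, E. Weyer, B. Cs. Csáji and M. C. Campi. Signed-Perturbed Sums estimation of ARX systems: exact coverage and strong consistency. *SIAM Journal on Control and Optimization*, 63(3):1902–1928, 2025.

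[5] Sz. Szentpéteri and B. Cs. Csáji. Non-asymptotic state-space identification of closed-loop stochastic linear systems using instrumental variables. arXiv:2301.12537, 2023.

[6] T. Söderström and P. Stoica. *Instrumental Variable Methods for System Identification*. Springer, 1983.

[7] A. Al-Tawaha, M. Jin and K. F. Aljanaideh. Finite-time Markov-parameter identification of LTI systems using non-causal FIR models: a unified framework for stable and unstable systems. arXiv:2605.24393, 2026.

[8] K. De Cock and B. De Moor. Subspace angles between ARMA models. *Systems & Control Letters*, 46, 2002.

[9] A. Tsiamis and G. J. Pappas. Linear systems can be hard to learn. arXiv:2104.01120, 2021.

[10] J. Li, Y. Lu, Y. Mo and J. Chen. Identification with orthogonal basis functions: convergence speed, asymptotic bias, and rate-optimal pole selection. arXiv:2512.21096, 2025.

[11] N. Halko, P.-G. Martinsson and J. A. Tropp. Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Review*, 53, 2011.

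[12] D. E. Speyer. Perfect matchings and the octahedron recurrence. *Journal of Algebraic Combinatorics*, 25, 2007.

[13] P. Griffiths and J. Harris. *Principles of Algebraic Geometry*. Wiley, 1978.

[14] P. S. C. Heuberger, P. M. J. Van den Hof and B. Wahlberg, editors. *Modelling and Identification with Rational Orthogonal Basis Functions*. Springer, 2005.

[15] A. Sankar, D. A. Spielman and S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM Journal on Matrix Analysis and Applications*, 28, 2006.
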